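\documentclass[twoside,11pt]{article}
\usepackage[preprint]{jmlr2e}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Aff}{\operatorname{Aff}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}
\title{Noisy-Loop Models without an Anchor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weak sensors do not change the minimax rate for a noisy-loop law, but they can
change the cost of reaching it. On a square grid with $d$ edges, Le (2026)
reaches Kullback--Leibler (KL) risk $O(dN^{-2/3})$ from $N$ vectors in
polynomial time given a lower bound on every sensor's reliability, and asks
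whether this anchor can be dropped. We show that the answer depends on the
channel amplitude $a$. For $a<1/6$, a polynomial-time estimator reaches the
rate in both KL directions with no anchor. For $a\geq0.99$ and a large fixed
Lipschitz bound, estimators using polynomially many statistical queries need
effective sample size $d^{2-o(1)}$, although $O(d^{3/2})$ vectors suffice
without computational limits. Low-degree tests meet the same barrier. We also
sharpen Le's three-cost theorem at every amplitude. Total-variation error
$\delta$ takes $\Theta(\delta^{-3}d^{3/2})$ vectors, and the KL rate is optimal
for every $N$. The $\exp(\Theta(\sqrt d))$ circuit size for anchored laws
persists for structured circuits with negative or complex parameters and for
sums of their squares.
\end{abstract}

\section{Introduction}
Suppose one of the four sensors on a square is almost dead. The data then say
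little about the other three channels, yet the joint density is easy to
estimate, because it is nearly uniform. Now let many sensors in a grid die. Two
reliable regions may stay connected only through long paths. No pair of paths
is detectable, while all of them together change the law substantially. We
study when an efficient estimator can cope with such patterns.

\citet{le} introduced these \emph{noisy-loop laws} and compared the costs of
learning them, querying them and representing them by circuits. The efficient
estimator in that work divides by cycle moments, so it needs a positive lower
bound on all reliabilities, called an \emph{anchor}. Without one, the optimal
rate was known only for a mixture of exponential size. Whether an efficient
estimator exists was left open.

We give such an estimator when channels are bounded by $a<1/6$
(Theorem~\ref{thm:learning}). It estimates the product of channels around each
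cycle of logarithmic length and then finds channels consistent with all the
products. No individual channel has to be recovered. For $a\geq0.99$ and
Lipschitz bound $R\geq250$, we prove that the answer is negative for
statistical-query estimators (Theorem~\ref{thm:barrier}). That bound needs no
complexity assumption, but it does not cover every polynomial-time algorithm.

Theorem~\ref{thm:main} collects these results with two improvements that hold
at all amplitudes. We close the factor $\delta^{-3}$ between the known
total-variation (TV) sample bounds and remove the condition $N\geq d^{3/2}$
from the KL rate. We also extend the circuit lower bound to signed and squared
structured circuits, which the earlier theorem excludes.

\noindent\emph{Related work.}
The closest work is \citet{le}; Proposition~\ref{prop:known} lists the results
we take from it. Latent tree models can be learned without lower bounds on edge
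strengths \citep{cryan,choo}. Our use of a linear program for log-magnitudes and
a parity system for signs follows \citet{choo}. For latent models with cycles,
\citet{anandkumar} assume correlation decay and a minimum edge strength.
Low-rank densities are studied by \citet{vandermeulen} and \citet{chhor}. We
need tensors of growing order and a rate with no logarithmic loss, and we build
on alternating power updates \citep{delathauwer} and minimum-distance selection
\citep{yatracos}. Our distance bound uses the signed-walk expansion of the
Kac--Ward determinant \citep{kacward,kager}.

Statistical queries were introduced by \citet{kearns}. We use the oracle and
correlation method of \citet{feldman}, and the samplewise degree of
\citet{bbhls}. Quadratic sample gaps are known for sparse mixtures and robust
sparse means \citep{dks,fan,brennanbresler}. Our contribution is to realize such
a gap on a known planar grid with bounded Lipschitz channels. The construction
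uses a contour argument \citep{peierls}, in the form applied to decoding by
\citet{dennis} and \citet{globerson}.

Rank is a standard lower bound for exact structured circuits
\citep{martens,decolnet}, and \citet{loconte} study sums of squared circuits.
For finite distributions, mutual information is at most the logarithm of the
rank \citep{riazanov}. Our representation bound combines an affinity version of
that fact with the crossing cycles of \citet{le}.

\section{Noisy-Loop Laws and Their Costs}\label{sec:model}
\noindent\emph{Notation.}
Densities, inner products and norms refer to the uniform law $\mu$, and
$\|\cdot\|$ is the $L^2(\mu)$ norm. We write $\Aff(p,q)=\int\sqrt{pq}$, so
$1-\TV\leq\Aff$. Forward and reverse KL have the true law in the first and
second argument, respectively. The map $\clip(\cdot,l,r)$ truncates to $[l,r]$.
Cycles are simple and identified with their edge sets. An edge set is
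\emph{even} if all its degrees are even, that is, if it is an edge-disjoint
union of cycles. An \emph{operation} is a real arithmetic step, comparison,
square root, logarithm or exponential. Implicit constants depend on the fixed
parameters and never on $d$ or $N$.

\noindent\emph{The model.}
Let $G=(V,E)$ be the $L\times L$ vertex grid, with $L\geq4$ and
$d=|E|=2L(L-1)$. Vertices carry independent fair signs $S_v$, and the edge
$e=\{v,w\}$ has bond $B_e=S_vS_w$. A \emph{channel} is a function
$h_e:[0,1]\to[-a,a]$ with integral zero, where $a<1$. Conditionally on the
spins, the readings $U_e$ are independent and $U_e$ has density $1+B_eh_e$.
Put $h_F(u)=\prod_{e\in F}h_e(u_e)$. Averaging over the spins gives
\begin{equation}\label{eq:loop}
 p_h=\sum_{F\text{ even}}h_F=L_G(h),\qquad
 L_G(w)=\sum_{F\text{ even}}\prod_{e\in F}w_e .
\end{equation}
Marginalizing to an edge set keeps the terms inside it. Readings on a path are
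therefore uniform, and readings on a cycle $C$ have density $1+h_C$.

\subsection{Costs with and without an Anchor}
\begin{definition}[Classes of laws]
The class $\mathcal P^0_L(a,R)$ consists of the laws $p_h$ with $R$-Lipschitz
channels bounded by $a$. Its anchored subclass $\mathcal P_L(a,R,\kappa)$ also
requires the reliability $\int\sign(2u-1)h_e(u)\,du$ to be at least $\kappa$ on
every edge. Let $\eta_*(a,R)$ be the reliability of
$\clip(R(u-\frac12),-a,a)$.
\end{definition}

Moment methods see the data only through averages. The next definition models
this access by returning each mean to the accuracy of $N$ observations.

\begin{definition}[Statistical queries]\label{def:sq}
A statistical query is a measurable $f:[0,1]^E\to[0,1]$. At \emph{effective
sample size} $N$, an admissible answer is any number within
$\max\{1/N,\sqrt{\pi(1-\pi)/N}\}$ of $\pi=\E_pf$. A statistical-query estimator
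chooses queries adaptively, possibly at random, and outputs a law. Its risk is
the worst expected loss over the class and over admissible answers.
\end{definition}

\begin{definition}[Extended circuits]\label{def:circuit}
Fix $0<\alpha<1$. Circuits consist of weighted sums, binary products of children
with disjoint scopes, and measurable leaves with scopes of at most $\alpha d$
edges. The root has scope $E$. A \emph{nonnegative} circuit has nonnegative
weights and leaves. A \emph{structured} circuit may have complex weights and
leaves, but follows a binary tree of nested partitions of $E$, its vtree: leaf
scopes are vtree leaves, each product joins the children of a vtree node, and
the children of a sum share its scope.

An \emph{extended circuit} is a probability density written as a finite sum of
components. Each component is a nonnegative circuit, a structured circuit with
nonnegative output, or the squared modulus of a structured circuit. Components
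may use different vtrees. The size $M$ is their total number of nodes.
\end{definition}

\begin{theorem}[Costs on the grid]\label{thm:main}
Fix $0<a<1$, $R>0$, $0<\kappa<\eta_*(a,R)$ and $0<\alpha<1$.
\begin{enumerate}
\item \emph{Learning at small amplitude.} If $a<1/6$, an estimator using
$dN^{O(1)}$ operations has KL risk $O(dN^{-2/3})$ in both directions over
$\mathcal P^0_L(a,R)$, for every $N\geq1$. Its output answers point, interval
and missing-coordinate evidence queries in $O(d^{3/2})$ operations.
\item \emph{Learning at large amplitude.} Let $a\geq0.99$, $R\geq250$ and
$0<\varepsilon<1/2$. With at most $\exp(d^{\varepsilon/3})$ statistical queries
at effective sample size $N\leq d^{2-\varepsilon}$, the TV risk over
$\mathcal P^0_L(a,R)$ is at least $1/2-o(1)$ as $L\to\infty$.
\item \emph{Minimax rates.} On both classes and for every $N\geq1$, minimax TV
risk is $\Theta(\min\{1,\sqrt d\,N^{-1/3}\})$ and minimax forward KL risk is
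$\Theta(dN^{-2/3})$. Reverse KL has the same order on the anchored class, and on
$\mathcal P^0_L(a,R)$ if $a<1/6$. Expected TV error $\delta<1/8$ takes
$\Theta(\delta^{-3}d^{3/2})$ vectors.
\item \emph{Representation.} For every law in $\mathcal P_L(a,R,\kappa)$ and
fixed $\delta\in(0,1)$, the smallest extended circuit within TV distance
$\delta$ has size $\exp(\Theta(\sqrt d))$ as $L\to\infty$.
\end{enumerate}
\end{theorem}

At $N=\lfloor d^{2-\varepsilon}\rfloor$, item 3 gives minimax TV risk of order
$d^{-1/6+\varepsilon/3}$, which vanishes, while item 2 keeps the
statistical-query risk bounded away from zero. Appendix~\ref{app:main}
assembles the proof.

\subsection{Earlier Bounds}
Put $\zeta=\min\{1/3,1-\alpha\}$. A partition of $E$ into two parts is
\emph{balanced} if each has at least $\zeta d$ edges. A \emph{balanced product}
is a density that factors across such a partition.

\begin{proposition}[\citealp{le}]\label{prop:known}
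Under the assumptions of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item[(a)] Channels $h,g$ bounded by $a$ satisfy
$\KL(p_h\Vert p_g)\leq\sum_e\|h_e-g_e\|^2/\{2(1-a^2)\}$.
\item[(b)] Minimax forward KL risk on $\mathcal P^0_L(a,R)$ is $O(dN^{-2/3})$
for $N\geq1$. On the anchored class, this bound holds in both directions for
$N\geq4$, and TV risk below $1/8$ needs $\Omega(d^{3/2})$ vectors.
\item[(c)] Given the local channel integrals, point, interval and
missing-coordinate evidence queries on $p_h$ cost $O(d^{3/2})$ operations.
\item[(d)] A density computed by a nonnegative circuit with $M$ nodes is a
mixture of at most $4dM^2$ balanced products. For $L\geq4/\zeta$, an anchored
law has affinity at most $e^{-\Lambda/2}$ with every balanced product, where
$\Lambda=\kappa^8\sqrt\zeta\,L/12$. It also has an exact nonnegative circuit
with singleton leaves and $O(d2^L)$ nodes.
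\end{enumerate}
\end{proposition}

\section{The Cost of Signed Representation}\label{sec:representation}
A signed circuit is a sum of products whose terms may be large and cancel, so
it need not be a small mixture. We use only the nonnegativity of its output.
A nonnegative function of rank $r$ and mass one lies below $r$ times a single
product density, however large the cancellations are.

\begin{proposition}[Rank and affinity]\label{prop:rank}
Let $q=\sum_iq_i$ be a density, where each $q_i$ is nonnegative and is a sum of
$r_i$ products of complex functions across one balanced partition. The
partition may depend on $i$. If $p$ has affinity at most $e^{-\Lambda/2}$ with
every balanced product, then
$\Aff(p,q)\leq(\sum_ir_i)^{1/2}e^{-\Lambda/2}$.
\end{proposition}

An extended circuit has $\sum_ir_i\leq4dM^2$ (Appendix~\ref{app:main}). TV
error at most $\delta$ therefore requires
\begin{equation}\label{eq:size}
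 \log M\geq\tfrac12\Lambda+\log(1-\delta)-\tfrac12\log(4d).
\end{equation}

\section{Cycle Geometry and Learning}\label{sec:learning}
Without an anchor, nearby laws can have very different channels. Cycle products
remain accessible, since $h_C$ is a marginal density minus one. We measure
error in these products throughout.

\subsection{Distance in Cycle Products}
The next bound lets the error on a cycle decay much more slowly with its length
than the product itself does. It also allows a set $Z$ of edges on which
nothing is known.

\begin{theorem}[Cycle geometry]\label{thm:geometry}
For each $b<1/6$ there are $\theta>0.57$ and $A_b<\infty$ with the following
property. Let $h,g$ be channels bounded by $b$ and let $Z\subseteq E$. If
$\|h_C-g_C\|\leq\epsilon\,\theta^{|C|}$ for every cycle $C$ disjoint from $Z$,
then
\[
 \KL(p_h\Vert p_g)+\KL(p_g\Vert p_h)\leq A_b(d\epsilon^2+|Z|).
\]
\end{theorem}

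We expand $\log L_G$ in two ways. Closed walks bound its coefficients, and even
sets show that each surviving monomial is a product of cycles. Pairing with
$p_h-p_g$ then supplies the second factor of $\epsilon$
(Appendix~\ref{app:geometry}).

\subsection{A Cycle Estimator and Its Risk}
For a power of two $K$, let $V_K$ be the mean-zero step functions on $K$ equal
cells. Call a cycle \emph{short} if $3.42^{|C|}\leq N^{1/3}$, and put
\[
 \delta_n=0.57^nN^{-1/3}.
\]
Since $3.42=6\cdot0.57$, every other cycle has $6^{-|C|}<\delta_{|C|}$ and needs
no estimate.

\begin{lemma}[One cycle]\label{lem:cycle}
Let $a\leq1/6$. There are $A\geq1$ and $N_0$, depending only on $R$, such that
the following holds for $N\geq N_0$ and $p_h\in\mathcal P^0_L(a,R)$. For a short
cycle $C$, we can compute in $N^{O(1)}$ operations a tensor product
$\widehat h_C$ of functions in some $V_K$, $K\leq N$, with
$\|\widehat h_C-h_C\|\leq A\delta_{|C|}$ with probability at least $1-N^{-5}$.
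\end{lemma}

The estimates for different cycles need not agree on shared edges. The next
lemma reconciles them at a cost linear in the cycle length.

\begin{lemma}[Consistent channels]\label{lem:round}
Let $a<b<1$ and $N\geq4/a^2$. For each $C$ in a family $\mathcal C$ of cycles,
suppose we are given $\tau_C\geq1/N$ and a tensor product $\widehat h_C$ of
functions in some $V_K$, $K\leq N$. With polynomially many operations we can
compute step channels $g$ bounded by $b$ with the following property. If
channels $h$ bounded by $a$ satisfy $\|\widehat h_C-h_C\|\leq\tau_C$ for all
$C\in\mathcal C$, then $\|g_C-h_C\|\leq40|C|\tau_C$ for all $C\in\mathcal C$.
\end{lemma}

Fix $b\in(a,1/6)$. If $N<\max\{N_0,4/a^2\}$, the estimator returns $g=0$.
Otherwise it has three steps.
\begin{enumerate}
\item Divide the grid into vertex tiles of side $N$, smaller at the boundary,
and set $g_e=0$ between tiles.
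\item Apply Lemma~\ref{lem:cycle} to every short cycle inside a tile.
\item In each tile, apply Lemma~\ref{lem:round} with $\tau_C=A\delta_{|C|}$.
\end{enumerate}

\begin{theorem}[Global risk without an anchor]\label{thm:learning}
Let $a<1/6$, $p_h\in\mathcal P^0_L(a,R)$ and $N\geq1$. The estimator uses
$dN^{O(1)}$ operations and satisfies
\[
 \E\{\KL(p_h\Vert p_g)+\KL(p_g\Vert p_h)\}=O(dN^{-2/3}).
\]
The constant and the exponent depend only on $a$ and $R$.
\end{theorem}

Channels may vanish, have either sign, or be orthogonal to $\sign(2u-1)$.
Tiling confines the effect of a failed estimate, which matters when $d$ is much
larger than $N$ (Appendix~\ref{app:risk}).

\subsection{Minimax Rates at Every Sample Size}
The earlier TV and KL lower bounds pass through squared Hellinger distance,
which loses a square for TV and cannot exceed one. We apply Assouad's method
directly to the two losses, using the same perturbations
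(Appendix~\ref{app:minimax}).

\begin{theorem}[Minimax lower bounds]\label{thm:minimax}
Let $0<\kappa<\eta_*(a,R)$ and $N\geq1$. On $\mathcal P_L(a,R,\kappa)$, every
estimator has TV risk $\Omega(\min\{1,\sqrt d\,N^{-1/3}\})$ and KL risk
$\Omega(dN^{-2/3})$ in each direction.
\end{theorem}

\section{A Barrier at Large Amplitude}\label{sec:barrier}
Strong channels reveal most spins of a thick region up to a common sign. We
place two interlocking combs in the grid and join them by $m=d^{1-o(1)}$ paths,
called \emph{links}. All other channels vanish. Most links then report on one
hidden bit, the relative sign of the combs. Each link edge uses one of three
orthogonal shapes, so a link of length $k$ can be read only after choosing
correctly among $3^k$ words.

\begin{lemma}[Hidden links]\label{lem:links}
Let $a\geq0.99$, $R\geq250$ and $L$ be large. There are $k,m,\gamma$ with
\[
 3^k\geq d,\qquad m\asymp d/(\log d)^2,\qquad\gamma\asymp(\log d)^3/d,
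\]
and laws $p_0,p_\omega\in\mathcal P^0_L(a,R)$, indexed by
$\omega\in(\{1,2,3\}^k)^m$, such that $\min_\omega\TV(p_\omega,p_0)\to1$ and
\begin{equation}\label{eq:correlation}
 0\leq\chi(\omega,\omega'):=\int\frac{p_\omega p_{\omega'}}{p_0}-1
 \leq\cosh\bigl(\gamma\,|\{j:\omega_j=\omega'_j\}|\bigr)-1.
\end{equation}
\end{lemma}

The bound has no term linear in $\gamma$, because one link closes no cycle.
Guessing a few words therefore reveals a squared signal of order
$\gamma^2=d^{-2+o(1)}$.

\begin{theorem}[Quadratic barrier]\label{thm:barrier}
Let $a\geq0.99$, $R\geq250$, $0<\varepsilon<1/2$ and $N\leq d^{2-\varepsilon}$.
There is a set $\mathcal W$ of indices for which the following hold as
$L\to\infty$.
\begin{enumerate}
\item Every estimator making at most $\exp(d^{\varepsilon/3})$ statistical
queries at effective sample size $N$ has TV risk at least $1/2-o(1)$ on
$\{p_0\}\cup\{p_\omega:\omega\in\mathcal W\}$.
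\item Let $P_0=p_0^{\otimes N}$ and let $P_1$ be the average of
$p_\omega^{\otimes N}$ over $\mathcal W$. If $\Phi$ is a sum of square-integrable
functions, each depending on at most $d^{\varepsilon/4}$ of the $N$ vectors,
then $|\E_{P_1}\Phi-\E_{P_0}\Phi|\leq o(1)\sqrt{\Var_{P_0}\Phi}$.
\end{enumerate}
\end{theorem}

The second item covers all polynomials of degree at most $d^{\varepsilon/4}$ in
the readings. In both items, arbitrary computation on a single vector is
allowed, including exact planar inference. Appendix~\ref{app:barrier} gives the
proofs.

\section{Discussion}
The anchor does not affect the minimax TV rate. It is also unnecessary for
efficient learning at small amplitude. At large amplitude, statistical-query
estimators cannot do without some such assumption.

We do not settle amplitudes between $1/6$ and $0.99$, and we do not claim that
either constant is optimal. Theorem~\ref{thm:barrier} concerns two restricted
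models of computation; a reduction from a standard average-case problem remains
open, as does a matching upper bound at $N=d^{2+o(1)}$. The running-time
exponent in Theorem~\ref{thm:learning} is large and grows with $R$, and we
report no experiments. The representation bound does not cover signed circuits
whose cancelling terms follow different vtrees.

\appendix
\section{Signed Circuits and the Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}(Proposition~\ref{prop:rank}).
Discard terms of mass zero. Write $q_i(x,y)$ for the $i$th term across its
partition, $\lambda_i$ for its mass, and $g(y)=\int q_i(x,y)\,dx$. The
integrable sections $q_i(\cdot,y)$ span a real subspace of $L^1$ of dimension
$r\leq r_i$. By Auerbach's lemma, this space has a basis $f_1,\dots,f_r$ of
$L^1$ unit vectors whose coordinate functionals have norm one. Each coordinate
of $q_i(\cdot,y)$ is thus at most $g(y)$ in absolute value, and
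\[
 q_i(x,y)\leq g(y)\sum_{j\leq r}|f_j(x)|\quad\text{almost everywhere}.
\]
The right side is $r\lambda_i$ times a balanced product. Subadditivity of the
square root gives $\Aff(p,q)\leq e^{-\Lambda/2}\sum_i\sqrt{r_i\lambda_i}$. Apply
Cauchy--Schwarz with $\sum_i\lambda_i=1$.
\end{proof}

\begin{proof}(Theorem~\ref{thm:main}).
Item 1 follows from Theorem~\ref{thm:learning} and
Proposition~\ref{prop:known}(c), since step channels have explicit integrals.
Item 2 follows from Theorem~\ref{thm:barrier}.

The lower bounds in item 3 are Theorem~\ref{thm:minimax}; they pass to the
larger class. The upper bounds follow from Proposition~\ref{prop:known}(b),
Theorem~\ref{thm:learning} and Pinsker's inequality. For $N\leq3$, output $\mu$
and use Proposition~\ref{prop:known}(a). Inverting the TV rate gives the upper
bound on sample size, and the lower bound for $\delta$ below a constant. For the
remaining $\delta<1/8$, use the lower bound in
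Proposition~\ref{prop:known}(b).

For item 4, take a structured circuit with $M_i$ nodes. Descend its vtree
through larger children until the scope $X$ first has at most $(1-\zeta)d$
edges. This happens because $\alpha\leq1-\zeta$, and then
$|X|>(1-\zeta)d/2\geq\zeta d$. By induction, every node whose scope contains $X$
computes a combination of the nodes with scope exactly $X$, with coefficients
depending only on readings outside $X$. Indeed, sums preserve this form, and a
product with a larger scope has one child containing $X$ and one disjoint from
it. The circuit is thus a sum of at most $M_i$ products across
$X\mid E\setminus X$, and its squared modulus is a sum of at most $M_i^2$.

A nonnegative component contributes at most $4dM_i^2$ nonnegative terms of rank
one, by Proposition~\ref{prop:known}(d). Hence $\sum_ir_i\leq4dM^2$, and
\eqref{eq:size} holds with $\Lambda\asymp\sqrt d$. The exact circuit in
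Proposition~\ref{prop:known}(d) gives the upper bound.
\end{proof}

\section{Geometry, Learning and Minimax Proofs}
\subsection{Proof of Theorem~\ref{thm:geometry}}\label{app:geometry}
\begin{proof}
Since $2b<1/3$, we can choose $\theta\in(0.57,3^{-1/2})$ so close to
$3^{-1/2}$ that
\[
 \rho:=\max\{\theta^2,\ b\sqrt{1+\theta^{-2}}\}<1/3 .
\]

\emph{The logarithm.} The Kac--Ward identity \citep{kacward,kager} states that
$L_G(w)^2=\det(I-T\diag(w))$. Here $T$ is indexed by directed edges. Its entry
has modulus one when the second edge continues the first without reversal, and
is zero otherwise. Each row has at most three nonzero entries. For real $w$ with
$\max_e|w_e|<1/3$ we have $L_G(w)>0$, so
\[
 \log L_G(w)=-\sum_{n\geq1}\frac{\operatorname{tr}(T\diag(w))^n}{2n}
 =\sum_{\mathbf m}c_{\mathbf m}w^{\mathbf m},
\]
where $\mathbf m$ ranges over multi-indices on $E$. The $n$th trace sums over
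rooted closed nonbacktracking walks of length $n$. At most $2n3^{n-1}$ of them
use a given edge $e$. Therefore
\begin{equation}\label{eq:coefficients}
 \sum_{|\mathbf m|=n,\ m_e>0}|c_{\mathbf m}|\leq3^{n-1}.
\end{equation}
Near zero we also have $\log L_G=\sum_j(-1)^{j-1}(L_G-1)^j/j$. By uniqueness of
Taylor coefficients, $c_{\mathbf m}\ne0$ only if $\mathbf m$ is a sum of
incidence vectors of even sets, and hence of cycles.

The series converges absolutely and uniformly at $w=h(u)$ and $w=g(u)$. The sum
of the two divergences thus equals $\sum_{\mathbf m}c_{\mathbf m}I_{\mathbf m}$,
where
\[
 I_{\mathbf m}=\int(p_h-p_g)(h^{\mathbf m}-g^{\mathbf m})\,d\mu .
\]
Always $|I_{\mathbf m}|\leq4b^{|\mathbf m|}$. By \eqref{eq:coefficients}, the
terms whose support meets $Z$ contribute $O(|Z|)$.

\emph{Even sets.} Let $F$ avoid $Z$ and be an edge-disjoint union of cycles
$C_1,\dots,C_r$. Telescoping and $b/\theta\leq1/2$ give
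\begin{equation}\label{eq:even}
 \|h_F-g_F\|\leq\sum_i\epsilon\theta^{|C_i|}b^{|F|-|C_i|}
 \leq r2^{1-r}\epsilon\theta^{|F|}\leq\epsilon\theta^{|F|}.
\end{equation}

\emph{One monomial.} Let $\mathbf m=\sum_{i\leq r}\mathbf 1_{C_i}$ avoid $Z$,
where the cycles may now overlap, and put $n=|\mathbf m|\geq r$. Then
$h^{\mathbf m}-g^{\mathbf m}=\sum_if_i$ with
\[
 f_i=(h_{C_i}-g_{C_i})\prod_{j<i}g_{C_j}\prod_{j>i}h_{C_j}.
\]
Fix $i$, and put $k=n-|C_i|$ and $Y=\bigcup_{j\ne i}C_j$. We have $|Y|\leq k$
and $\|f_i\|\leq\epsilon\theta^{|C_i|}b^k$. The function $f_i$ depends only on
$C_i\cup Y$ and has mean zero in each coordinate of $C_i\setminus Y$. It is
therefore orthogonal to the term $h_F-g_F$ of $p_h-p_g$ unless
$C_i\setminus Y\subseteq F\subseteq C_i\cup Y$. These terms are mutually
orthogonal. By \eqref{eq:even}, their sum has squared norm at most
\[
 \epsilon^2\theta^{2|C_i\setminus Y|}(1+\theta^2)^{|Y|}
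 \leq\epsilon^2\theta^{2|C_i|}(1+\theta^{-2})^k .
\]
Cauchy--Schwarz gives
$|\langle p_h-p_g,f_i\rangle|\leq\epsilon^2\theta^{2|C_i|}
(b\sqrt{1+\theta^{-2}})^k\leq\epsilon^2\rho^n$. Thus
$|I_{\mathbf m}|\leq n\epsilon^2\rho^n$, and the terms avoiding $Z$ contribute
at most $d\epsilon^2\sum_nn3^{n-1}\rho^n=O(d\epsilon^2)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cycle}}
We use the following consequence of \citet[Theorem~2.3]{bousquet}. Let $W$ be
the supremum of empirical means of $N'$ independent, identically distributed
observations over a countable class of centered functions, bounded in absolute
value by $B$ and with variance at most $\sigma^2$. With probability at least
$1-e^{-z}$,
\begin{equation}\label{eq:bousquet}
 W\leq2\E W+\sqrt{2\sigma^2z/N'}+4Bz/(3N').
\end{equation}

\begin{proof}
We may assume $R\geq1$. Put $n=|C|=O(\log N)$, $\delta=\delta_n$,
$x_e=\|h_e\|$ and $x_C=\prod_{e\in C}x_e$. Since $0.57\geq3.42^{-0.46}$, we have
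$\delta\geq N^{-0.49}$. Divide half of the sample into $2n$ batches of size
$N'=\lfloor N/(4n)\rfloor\geq N/(8n)$, and reserve the other half. We build a
polynomial list of candidates, show that one is accurate, and select from the
list with the reserved half.

\emph{One update.} Fix $K$ and put $\nu=\sqrt{K/N'}$. Let $\bar h_e$ be the
orthogonal projection of $h_e$ onto $V_K$, so $\|h_e-\bar h_e\|\leq R/K$. Let
$\varphi_u\in V_K$ equal $K-1$ on the cell of $u$ and $-1$ elsewhere. Then
$\langle v,\varphi_u\rangle=v(u)$ for $v\in V_K$, and $\|\varphi_u\|^2=K-1$.
Given unit vectors $v_f$, $f\in C\setminus\{e\}$, put
\[
 Y=\prod_{f\ne e}v_f(U_f),\qquad \bar Y=\clip(Y,-1/\nu,1/\nu),\qquad
 c=\prod_{f\ne e}\langle v_f,h_f\rangle .
\]
To update $e$, average $\bar Y\varphi_{U_e}$ over a fresh batch, call the result
$\widehat w$, and set $v_e=\widehat w/\|\widehat w\|$. We claim that, with
probability at least $1-e^{-\sqrt K}$,
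\begin{equation}\label{eq:update}
 \|\widehat w-c\bar h_e\|\leq8\nu .
\end{equation}
The readings have density $1+h_C$, so
$\E\widehat w=\langle\bar Y,h_{C\setminus\{e\}}\rangle\bar h_e$. As
$|Y-\bar Y|\leq\nu Y^2$ and $\int Y^2=1$, this is within $\nu$ of $c\bar h_e$.
Next, $W=\|\widehat w-\E\widehat w\|$ is the supremum of the centered empirical
means of $\bar Yv(U_e)$ over a countable dense set of unit vectors $v\in V_K$.
Path readings are uniform, so $\E\bar Y^2\leq1$ and $\E W\leq\nu$. Apply
\eqref{eq:bousquet} with $\sigma^2=2$, $B=2\sqrt K/\nu$ and $z=\sqrt K$. It gives
$W\leq(2+2+8/3)\nu$, which proves \eqref{eq:update}.

\emph{Starting vectors.} Put $k=\lceil1200R\rceil$. In each dimension up to $k$,
fix a finite set of unit vectors such that every unit vector has inner product
at least $0.995$ with one of them. Let $\mathcal S_J\subset V_J$ consist of the
combinations of $\min\{k,J-1\}$ orthonormal Haar functions with coefficient
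vector in this set. Then $|\mathcal S_J|=O(J^k)$.

If $x_f>0$, let $J_f$ be the power of two in $[100R/x_f,200R/x_f)$. The
projection of $h_f$ onto $V_{J_f}$ has squared norm at least $0.9999x_f^2$. Its
largest $\min\{k,J_f-1\}$ coefficients carry a fraction at least
$\min\{1,k/J_f\}\geq6x_f$ of this. Hence some $v^0_f\in\mathcal S_{J_f}$
satisfies
\begin{equation}\label{eq:start}
 \langle v^0_f,h_f\rangle^2\geq5.9\,x_f^3 .
\end{equation}

\emph{The list.} Enumerate a first edge $e_1\in C$, a power of two
$2\leq K\leq N$, powers of two $J_f\geq2$ with
$\prod_{f\ne e_1}J_f\leq X:=(200R)^nN$, and starting vectors
$v_f\in\mathcal S_{J_f}$ for $f\ne e_1$. There are at most $X$ choices of
$(J_f)$ and $e^{O(n)}X^k$ choices of vectors for each, so the total is
$N^{O(1)}$. For each choice, go twice around $C$ from $e_1$, updating every
edge. If $e$ is the last edge and $\widehat w$ the last average, record the
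candidate $t=\widehat w\otimes\bigotimes_{f\ne e}v_f$. Discard runs with a zero
average, and add the candidate $0$.

\emph{An accurate candidate.} Let $A_0\geq1$ be a large constant depending on
$R$. If $x_C\leq A_0\delta$, the zero candidate has error $O(\delta)$. Otherwise
consider the run in which $e_1$ minimizes $x_e$, the starting vectors are those
of \eqref{eq:start}, and
\[
 1.05^ny/\delta\leq K<2\cdot1.05^ny/\delta,\qquad y=x_C/x_{e_1}.
\]
We have $\delta\leq x_C\leq y\leq6^{1-n}$. Thus $1<K\leq12N^{1/3}$ and
$\prod J_f\leq(200R)^n/y\leq X$, so this run is in the list. Moreover
$y\geq x_C^{1-1/n}\geq\delta^{1-1/n}$, which gives
\[
 K\geq1.05^nN^{1/(3n)}\geq\exp(\Omega(\sqrt{\log N})).
\]
Each batch is independent of the vectors used in its update. For large $N$, all
$2n$ updates therefore satisfy \eqref{eq:update} with probability at least
$1-N^{-6}$. We work on this event.

Using $N^{-1}=\delta^30.57^{-3n}$ and $1.05/0.57^3<5.7$, we get
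\begin{equation}\label{eq:noise}
 \nu^2\leq16n\,5.7^ny\delta^2\leq96n\,0.95^n\delta^2 .
\end{equation}
The initial signal $Q=x_{e_1}\prod_{f\ne e_1}|\langle v^0_f,h_f\rangle|$ has
$Q^2\geq5.9^{n-1}x_C^2y$ by \eqref{eq:start}. Hence
\[
 Q^2/\nu^2\geq A_0^2(5.9/5.7)^n/(95n),\qquad Kx_{e_1}\geq1.05^nA_0 .
\]
Choose $A_0$ so that these bounds give $Q\geq32n\nu$ and $Kx_{e_1}\geq2nR$ for
every $n$. The latter implies $\|\bar h_e\|\geq(1-\frac1{2n})x_e$ on all of $C$.

We show by induction that every updated vector has
$|\langle v_e,h_e\rangle|\geq(1-1/n)x_e$. If this holds so far, then, since
$x_f\geq|\langle v^0_f,h_f\rangle|$, the next update has
$|c|\,\|\bar h_e\|\geq(1-1/n)^nQ\geq Q/4$. By \eqref{eq:update}, the angle
$\vartheta_e$ between the lines spanned by $v_e$ and $\bar h_e$ satisfies
\[
 \sin\vartheta_e\leq\frac{8\nu}{|c|\,\|\bar h_e\|}\leq\frac1n .
\]
Thus $|\langle v_e,h_e\rangle|=\|\bar h_e\|\cos\vartheta_e
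\geq(1-\frac1{2n})^2x_e$, completing the induction.

In the second round all vectors have been updated, so
$|c|\,\|\bar h_e\|\geq x_C/4$ and $\sin\vartheta_e\leq32\nu/x_C$. At the last
update, $c\bigotimes_{f\ne e}v_f$ is the orthogonal projection of
$\bar h_{C\setminus\{e\}}$ onto the line of $\bigotimes_{f\ne e}v_f$. Its squared
relative error is $1-\prod_{f\ne e}\cos^2\vartheta_f\leq\sum_f\sin^2\vartheta_f$.
With \eqref{eq:update}, this gives $\|t-\bar h_C\|\leq8\nu+32\sqrt n\,\nu$, which
is $O(\delta)$ by \eqref{eq:noise}. Finally, telescoping gives
$\|\bar h_C-h_C\|\leq nRy/K\leq nR\,1.05^{-n}\delta=O(\delta)$.

\emph{Selection.} For distinct candidates $t,t'$ put $D=(t-t')/\|t-t'\|$. Then
$\E D(U)=\langle D,h_C\rangle$ and $\E D(U)^2\leq2$. Split the reserved half
into groups of $\lceil8N^{0.98}\rceil$ vectors, and let $\widehat m_D$ be the
median of the group means of $D(U)$. By Chebyshev's inequality, a group mean
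errs by more than $\delta$ with probability at most $1/4$. By Hoeffding's
inequality and a union bound, all medians are within $\delta$ of their targets
except with probability $N^{O(1)}\exp(-\Omega(N^{0.02}))\leq N^{-6}$.

Let $\widehat h_C$ minimize $\max_D|\widehat m_D-\langle D,t\rangle|$ over the
list. If a candidate $t_*$ has error $r$, then it and $\widehat h_C$ both score
at most $r+\delta$. The direction between them gives
$\|\widehat h_C-t_*\|\leq2(r+\delta)$. Hence
$\|\widehat h_C-h_C\|\leq3r+2\delta=O(\delta)$. Inner products of tensor products
factor over edges, so all steps take $N^{O(1)}$ operations.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}
\begin{proof}
Let $K$ be the largest power of two at most $N$, so that all factors lie in
$V_K$. The construction uses only the inputs. In its analysis we assume that
$h$ satisfies the hypothesis, and write $x_e=\|h_e\|$ and $x_C=\|h_C\|$.

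\emph{Shapes.} Put $W_e=\max_{C\ni e}\|\widehat h_C\|/\tau_C$, and let $v_e$ be
the normalized factor at $e$ of a maximizing estimate. If $W_e=0$ or no cycle
contains $e$, set $W_e=0$ and take any unit $v_e\in V_K$. Put
$s_e=\min\{1,2/W_e\}$. Every $C\ni e$ has $x_C\leq(W_e+1)\tau_C$, so
\begin{equation}\label{eq:shape}
 s_ex_C\leq3\tau_C .
\end{equation}
We claim that $\dist(h_e,\R v_e)\leq s_ex_e$. This is clear if $W_e\leq2$.
Otherwise the maximizing cycle has $x_C\geq(W_e-1)\tau_C>0$. Projecting
coordinate $e$ onto $v_e^\perp$ annihilates $\widehat h_C$, so
$\dist(h_e,\R v_e)\,x_C/x_e\leq\tau_C$. The claim follows from
$1/(W_e-1)\leq2/W_e$. For $x_e>0$ there is therefore a sign $\sigma_e$ with
\[
 \|\sigma_eh_e/x_e-v_e\|\leq2s_e .
\]
Put $\sigma_e=1$ if $x_e=0$.

\emph{Amplitudes.} Let $M_e$ be the least number $(b/a)^j$, with integer
$j\geq0$, for which the projection $\tilde v_e$ of $v_e$ onto
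$\{v\in V_K:\|v\|_\infty\leq M_e\}$ is within $2s_e$ of $v_e$. Each projection
is a shift followed by clipping, and sorting finds the shift. The convex set
contains zero, so $\|\tilde v_e\|\leq1$. Since $\|v_e\|_\infty\leq\sqrt N$, we
have $M_e\leq(b/a)\sqrt N\leq bN$. If $x_e>0$, the cell averages of
$\sigma_eh_e/x_e$ are within $2s_e$ of $v_e$ and bounded by $a/x_e\geq1$. Hence
also $M_e\leq b/x_e$.

The comparison channels $g^*_e=\sigma_ex_e\tilde v_e$ satisfy
$\|g^*_e\|\leq x_e$ and $\|g^*_e-h_e\|\leq4s_ex_e$. Telescoping and
\eqref{eq:shape} give $\|g^*_C-h_C\|\leq12|C|\tau_C$, and so
\begin{equation}\label{eq:comparison}
 \|g^*_C-\widehat h_C\|\leq r_C:=13|C|\tau_C .
\end{equation}

\emph{Scales and signs.} We seek $g_e=c_e\tilde v_e$ with
$1/N\leq|c_e|\leq b/M_e$ such that, for all $C\in\mathcal C$,
\begin{equation}\label{eq:program}
 \|g_C-\widehat h_C\|\leq r_C\ \text{ if }\|\widehat h_C\|>r_C,\qquad
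 \|g_C\|\leq2r_C\ \text{ otherwise}.
\end{equation}
The choice $c_e=\sigma_e\max\{x_e,1/N\}$ is feasible. It meets the bounds on
$|c_e|$ by the previous step. On a cycle with all $x_e\geq1/N$, it meets
\eqref{eq:program} by \eqref{eq:comparison}. On any other cycle,
$\|\widehat h_C\|\leq1/N+\tau_C\leq r_C$ and $\|g_C\|\leq1/N\leq2r_C$.
Conversely, every solution is bounded by $b$ and has
$\|g_C-h_C\|\leq3r_C+\tau_C\leq40|C|\tau_C$.

A constraint of the first kind in \eqref{eq:program} confines
$\prod_{e\in C}c_e$ to a closed interval that excludes zero, found by solving a
quadratic equation. It fixes the product of the signs and bounds
$\sum_{e\in C}\log|c_e|$ on both sides. A constraint of the second kind only
bounds that sum above. The problem thus splits into a linear system over
$\mathbb F_2$ and a linear program with coefficients in $\{0,\pm1\}$. Such a
program is solvable in a number of operations polynomial in its dimensions,
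whatever its right-hand side \citep{tardos,vavasis}. If there is no solution,
we return $g=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:learning}}\label{app:risk}
\begin{proof}
For bounded $N$, apply Theorem~\ref{thm:geometry} with $Z=E$. Otherwise note
that an edge lies on at most $3^{n-1}$ cycles of length $n$, and hence on at
most $N^{1/3}$ short cycles, which can be listed by following walks. A tile has
at most $2N^2$ edges, so it costs $N^{O(1)}$ operations. There are at most $d$
tiles.

Call a tile \emph{failed} if one of its cycle estimates misses the accuracy of
Lemma~\ref{lem:cycle}. This has probability at most $2N^{7/3-5}\leq1/N$. Let $Z$
contain the edges of failed tiles and the $2L\lfloor(L-1)/N\rfloor\leq d/N$
edges between tiles. Then $\E|Z|\leq2d/N$.

A cycle of length $n$ avoiding $Z$ lies in a tile that has not failed. If it is
short, Lemma~\ref{lem:round} gives $\|g_C-h_C\|\leq40An\delta_n$. If not,
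$\|g_C-h_C\|\leq2\cdot6^{-n}\leq2\delta_n$. Since $\theta>0.57$, both bounds are
$O(N^{-1/3}\theta^n)$. Theorem~\ref{thm:geometry} bounds the risk by
$O(dN^{-2/3}+d/N)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}
\begin{proof}
We use a bump family as in \citet{le}. Put
$h_0=\lambda\clip(R(u-\frac12),-a,a)$ with $\kappa/\eta_*<\lambda<1$, and choose
$m=\lfloor L/2\rfloor^2\asymp d$ vertex-disjoint faces. Fix a nonzero Lipschitz
function $\psi$ on $\R$ with support in $[0,1]$ and integral zero. For
$\sigma\in\{\pm1\}^{m\times K}$, give one edge of face $i$ the channel
\[
 h_0(u)+\frac{c_0}K\sum_{j=0}^{K-1}\sigma_{ij}\,\psi(K(2u-1)-j),
\]
and give every other edge $h_0$. The bumps lie in $[1/2,1]$ and preserve
reliability. For small $c_0$, all these laws $p_\sigma$ are anchored.

By Proposition~\ref{prop:known}(a), flipping one sign costs KL $O(K^{-3})$. Take
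$K=\lceil c_1N^{1/3}\rceil$ with $c_1$ so large that the two laws of $N+1$
vectors are within TV distance $1/2$. For uniform $\sigma$, any rule using
$N+1$ vectors then misses each sign with probability at least $1/4$.

The reading vectors $X_i$ of the faces are independent, with laws
$P_{\sigma_i}$. By \eqref{eq:loop},
$\TV(P_{\sigma_i},P_{\sigma'_i})=c_2H_i/K^2$, where $H_i$ is the Hamming
distance between the $i$th rows and $c_2>0$ is constant.

\emph{Total variation.} \citet[Theorem~1]{kontorovich} proves that
\[
 \TV(\otimes_iP_i,\otimes_iQ_i)\geq
 0.17\min\Bigl\{1,\Bigl(\sum_i\TV(P_i,Q_i)^2\Bigr)^{1/2}\Bigr\}.
\]
With $H=\sum_iH_i\leq mK$, marginalization and Cauchy--Schwarz give
\[
 \TV(p_\sigma,p_{\sigma'})\geq0.17\min\Bigl\{1,\frac{c_2H}{K^2\sqrt m}\Bigr\}
 \geq0.17\,\frac H{mK}\min\Bigl\{1,\frac{c_2\sqrt m}K\Bigr\}.
\]
Round an estimate $q$ to the nearest law $p_{\sigma'}$ in TV. Then
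$\TV(p_\sigma,q)\geq\frac12\TV(p_\sigma,p_{\sigma'})$ and $\E H\geq mK/4$, which
proves the TV bound.

\emph{KL divergence.} The same rounding shows that any estimator of
$P_{\sigma_i}$ from $N+1$ vectors has mean TV error at least $c_2/(8K)$. By the
inequalities of Pinsker and Jensen, its mean KL error is $\Omega(K^{-2})$ in
each direction. Independence of the faces under $p_\sigma$ gives
\[
 \KL(p_\sigma\Vert q)\geq\sum_i\E_{p_\sigma}
 \KL(P_{\sigma_i}\Vert q_{X_i\mid X_{<i}}),\qquad
 \KL(q\Vert p_\sigma)\geq\sum_i\KL(q_{X_i}\Vert P_{\sigma_i}).
\]
The conditional law $q_{X_i\mid X_{<i}}$ is an estimator built from the sample
and one further vector. Each sum therefore has mean $\Omega(m/K^2)$.
\end{proof}

\section{Barrier Proofs}\label{app:barrier}
\subsection{Proof of Lemma~\ref{lem:links}}
\begin{proof}
\emph{Construction.} Put $\xi=0.99^2/2$. Let $k$ be the largest integer with
$\gamma:=\xi^k\geq(\log d)^3/d$. Then $k\asymp\log d$, and
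$3^k=(3\xi)^k/\gamma\geq d$ for large $d$ because $3\xi>1$. Put
$w=\lceil(\log d)^2\rceil$, $P=w-1+k$ and $n_0=\lfloor L/(2P)\rfloor$.

Number rows and columns from zero. For $0\leq i<2n_0$, \emph{tooth} $i$ occupies
rows $iP,\dots,iP+w-1$. It uses columns $0,\dots,L-2w-1$ if $i$ is even, and
columns $2w,\dots,L-1$ if $i$ is odd. The first $w$ columns and the last $w$
columns form two \emph{spines}. The left comb is the subgraph induced by the
left spine and the even teeth. The right comb is induced by the right spine and
the odd teeth. The combs are vertex-disjoint. Each is connected, and all its
bounded faces are unit squares.

For each $i<n_0$ and each column in $3w,\dots,L-3w-1$, a vertical path of $k$
edges joins the last row of tooth $2i$ to the first row of tooth $2i+1$. These
are the links. Their number is $m=n_0(L-6w)\asymp d/(\log d)^2$, so
$s:=m\gamma\asymp\log d$.

Give all comb edges the channel $h_*=\clip(250(u-\frac12),-0.99,0.99)$. In $p_0$
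all other channels vanish. In $p_\omega$, edge $r$ of link $j$ instead has
channel $0.99\cos(\pi\omega_{jr}u)$. All these laws lie in
$\mathcal P^0_L(a,R)$. Let $f^\omega_j$ be the product of the channels along
link $j$. Then $\langle f^\omega_j,f^{\omega'}_j\rangle$ equals $\gamma$ if
$\omega_j=\omega'_j$ and zero otherwise. Let $Z_j$ be the product of the spins at
the two endpoints of link $j$. Under $p_\omega$, given the comb spins and comb
readings, the links are independent with densities $1+Z_jf^\omega_j$. Under
$p_0$ they are independent and uniform.

\emph{Correlations.} For a set $J$ of links, let $z_J$ be the conditional mean
of $\prod_{j\in J}Z_j$ given the comb readings. Then
$p_\omega/p_0=\sum_Jz_J\prod_{j\in J}f^\omega_j$. Flipping every spin of one comb
preserves the posterior and negates every $Z_j$, so $z_J=0$ for odd $|J|$.
Orthogonality gives
\[
 \chi(\omega,\omega')=\sum_J\gamma^{|J|}\,\E_{p_0}z_J^2,
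\]
summed over nonempty subsets of $\{j:\omega_j=\omega'_j\}$ of even size. Now
$|z_J|\leq1$ and $\binom ni\leq n^i/i!$ prove \eqref{eq:correlation}.

\emph{Small cuts.} A \emph{minimal cut} of a comb is an inclusion-minimal edge
set whose removal disconnects it. It is a simple cycle in the planar dual. If it
contains a given boundary edge, this cycle leaves the outer face through that
edge and visits unit squares until it returns. Hence at most $3^{n-1}$ minimal
cuts of size $n$ contain a given boundary edge. Any cut separating two link
endpoints contains a boundary edge, since the boundary connects them.

Let $D$ be a minimal cut with $n<w$ edges. Consider the $w\times w$ vertex
squares inside the spine or a tooth, and call a row or column of such a square
\emph{intact} if it has no edge in $D$. Each square has an intact row and an
intact column, so its intact lines are connected to each other. Two squares
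differing by a unit shift form a rectangle with $w$ long lines, one of which
avoids $D$. Unit shifts connect all the squares. Thus all intact lines lie on
one side of $D$.

Suppose a link endpoint $x$ lies on the other side. Consider the straight path
of $n$ edges from $x$ to the left, to the right, or into its tooth. Each path
lies in one of the squares and meets $n+1$ disjoint perpendicular lines of that
square, one of which is intact. So $D$ meets all three paths. In particular,
$n\geq3$ and $D$ contains one of the $n$ boundary edges to the left of $x$.

\emph{Decoding the combs.} Let $\widehat S$ maximize the likelihood
$\prod_e(1+\widehat B_eh_*(U_e))$ over comb spins. Call a minimal cut $D$
\emph{bad} if
\[
 \prod_{e\in D}\frac{1-B_eh_*(U_e)}{1+B_eh_*(U_e)}\geq1 .
\]
Condition on the true spins. Markov's inequality for the square root of this
product bounds the probability that $D$ is bad by $\beta^{|D|}$, where
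\[
 \beta=\int_0^1\sqrt{1-h_*^2}\leq\sqrt{1-0.99^2}+1.98/250<0.15 .
\]
In each comb, the edges with $\widehat B_e\ne B_e$ form a cut, and hence a
disjoint union of minimal cuts. Each of these is bad, since otherwise flipping
$\widehat S$ on one side of it would increase the likelihood. If
$\widehat S_xS_x\ne\widehat S_{x'}S_{x'}$, a path from $x$ to $x'$ crosses the
union an odd number of times, so one of the minimal cuts separates $x$ from
$x'$.

Call an endpoint $x$ \emph{exposed} if, for some $3\leq n<w$, a bad minimal cut
of size $n$ contains one of the $n$ boundary edges to the left of $x$. This has
probability at most
\[
 \sum_{n\geq3}n3^{n-1}0.15^n
 =\frac13\Bigl(\frac{0.45}{0.55^2}-0.45-2\cdot0.45^2\Bigr)<0.211 .
\]
Given the spins, exposure depends only on readings within distance $O(w)$ of
$x$. The number of exposed endpoints among all $2m$ thus has mean at most
$0.422m$ and variance $O(mw^2)$. It is at most $0.45m$ with probability
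$1-o(1)$.

The probability that some bad minimal cut of size at least $w$ contains a
boundary edge is at most $d\sum_{n\geq w}0.45^n=o(1)$. When there is no such
cut, the preceding paragraphs show that $\widehat S_xS_x$ is constant on the
unexposed endpoints of each comb. Let $\widehat Z_j$ be the product of the
decoded spins at the endpoints of link $j$. With probability $1-o(1)$, at least
$0.55m$ links have the same value of $Z_j\widehat Z_j$, and so
\begin{equation}\label{eq:overlap}
 \Bigl|\sum_jZ_j\widehat Z_j\Bigr|\geq m/10 .
\end{equation}

\emph{Separation.} Consider $T_\omega=\sum_j\widehat Z_jf^\omega_j(U)$. Under
$p_0$ it has second moment $s$. Under $p_\omega$, given the comb spins and
readings, it has mean $\gamma\sum_jZ_j\widehat Z_j$ and variance at most $2s$.
By \eqref{eq:overlap} and Chebyshev's inequality, the event
$|T_\omega|\geq s/20$ has probability $O(1/s)$ under $p_0$ and $1-o(1)$ under
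$p_\omega$, uniformly in $\omega$. Since $s\to\infty$, the TV distance tends to
one.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:barrier}}
\begin{proof}
Put $\ell=\lceil d^{\varepsilon/3}\rceil$ and $s=m\gamma$. Identify
$\{1,2,3\}^k$ with the field of $3^k\geq m$ elements. Let $\mathcal W$ be the
Reed--Solomon code obtained by evaluating polynomials of degree below $\ell$ at
$m$ distinct points. Then $|\mathcal W|\geq d^\ell$, and distinct words agree in
fewer than $\ell$ positions. Since $\cosh z-1\leq z^2$ for $|z|\leq1$,
\eqref{eq:correlation} gives, for large $d$,
\begin{equation}\label{eq:code}
 \chi(\omega,\omega)\leq e^s=d^{O(1)},\qquad
 0\leq\chi(\omega,\omega')\leq\gamma^2\ell^2=o(1/N)\quad(\omega\ne\omega').
\end{equation}
Put $r_\omega=p_\omega/p_0-1$, so that $\E_{p_0}r_\omega=0$ and
$\E_{p_0}r_\omega r_{\omega'}=\chi(\omega,\omega')$.

\emph{Statistical queries.} Fix a query $f$. Write $\pi_0=\E_{p_0}f$,
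$\pi_\omega=\E_{p_\omega}f$ and $\Delta_\omega=|\pi_\omega-\pi_0|$. Say that $f$
\emph{rejects} $\omega$ if $\pi_0$ is not an admissible answer under $p_\omega$.
In that case both $\Delta_\omega$ and $\pi_\omega(1-\pi_\omega)$ are smaller
than $N\Delta_\omega^2$, so
\[
 \Var_{p_0}f\leq\pi_0(1-\pi_0)\leq\pi_\omega(1-\pi_\omega)+\Delta_\omega
 <2N\Delta_\omega^2 .
\]
Let $\mathcal W'$ be a nonempty set of rejected words on which
$\pi_\omega-\pi_0=\E_{p_0}(f-\pi_0)r_\omega$ has constant sign. Averaging over
$\mathcal W'$ and applying Cauchy--Schwarz with \eqref{eq:code} gives
\[
 \frac1{2N}\leq\E_{p_0}\Bigl(\frac1{|\mathcal W'|}
 \sum_{\omega\in\mathcal W'}r_\omega\Bigr)^2
 \leq\frac{e^s}{|\mathcal W'|}+\frac1{4N}.
\]
Each query therefore rejects at most $8Ne^s=d^{O(1)}$ words.

Under $p_0$, let the oracle answer $\pi_0$. Under $p_\omega$, let it answer
$\pi_0$ unless the query rejects $\omega$, and $\pi_\omega$ otherwise. Fix the
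estimator's random choices and let $q$ be its output under $p_0$. That run makes
at most $e^\ell$ queries, so it rejects a fraction at most
$e^\ell d^{O(1)-\ell}=o(1)$ of $\mathcal W$. For every other $\omega$ the output
under $p_\omega$ is also $q$, and
$\TV(p_0,q)+\TV(p_\omega,q)\geq1-o(1)$ by Lemma~\ref{lem:links}. Averaging over
$\omega$ and the random choices proves the first item.

\emph{Low-degree tests.} Put $D=\lfloor d^{\varepsilon/4}\rfloor$. The
likelihood ratio is
\[
 \frac{P_1}{P_0}=\sum_{I\subseteq\{1,\dots,N\}}R_I,\qquad
 R_I=\frac1{|\mathcal W|}\sum_{\omega\in\mathcal W}
 \prod_{i\in I}r_\omega(U^{(i)}).
\]
Under $P_0$ the $R_I$ are orthogonal, and those with $|I|>D$ are orthogonal to
$\Phi$. Also $\E_{P_0}R_I^2$ is the average of $\chi(\omega,\omega')^{|I|}$ over
pairs of words. By \eqref{eq:code},
\[
 \sum_{1\leq|I|\leq D}\E_{P_0}R_I^2
 \leq e^{N\gamma^2\ell^2}-1+D(Ne^s)^Dd^{-\ell}=o(1),
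\]
because $D=o(\ell)$. Cauchy--Schwarz proves the second item.
\end{proof}

\end{document}
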